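# Corrected Feature Momentum: A Square-Root Law for Embedding Staleness on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster-based training of graph neural networks (GNNs) relies on historical embeddings, which go stale as the weights move. GraphFM-OB proposed feature momentum as a remedy. We determine how far this idea can be taken. We consider $K$ mean-aggregation layers with 1-Lipschitz maps on an undirected graph with a fixed partition. Each node has at most a fraction $\rho$ of its neighborhood outside its cluster, and the network drifts by at most $\delta$ between epochs. We introduce corrected feature momentum (CFM), whose degree-weighted staleness is $O(\delta(1+\sqrt{\rho K}))$ on every such graph. For large $\rho K$ and randomly ordered clusters, we prove two worst-case lower bounds. First, staleness $\Omega(\delta\sqrt{\rho K})$ is unavoidable for any scheme that accesses only the batch and its neighbors and retains boundedly many bits from preprocessing. Second, GraphFM-OB has staleness $\Omega(\delta\rho K)$ for every choice of momentum parameters when $\delta\le K^{-5/2}$. Its dependence on depth can therefore be improved quadratically, and no further in this model.

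## 1. Introduction

A deep GNN on a large graph is commonly trained one cluster at a time. GNNAutoScale (Fey et al., 2021) computes all layers for the current cluster and reads the embeddings of outside neighbors from a table of historical values. This avoids neighborhood explosion, but the stored values were computed with old weights and from still older values. The resulting error is called staleness.

Yu et al. (2022) proposed to reduce staleness by feature momentum. Their algorithm GraphFM-OB moves the history of each out-of-batch neighbor toward a fresh message from the batch. They introduced a staleness score and observed that the update usually lowers it. Their Propositions 1 and 2 show that one error term improves while two new terms appear. This leaves open whether the update improves the order of the error, and what the best update could achieve.

In this work, we answer both questions for mean aggregation with 1-Lipschitz layers and weights that change between epochs. The answers depend on $\rho K$, which bounds the expected number of cluster boundaries crossed by a $K$-step random walk. Averaging rules such as GraphFM-OB lose a constant fraction of an epoch at each crossing. Our algorithm, CFM, uses the same moving average and the same out-of-batch messages, but uses the averages as a control variate. Its total delay is only $O(1+\sqrt{\rho K})$ epochs, and we prove a matching lower bound. Table 1 summarizes the results.

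**Table 1.** Worst-case guarantees in the model of Section 3, for sufficiently large $\rho K$. The lower bounds assume independent, uniformly random cluster orders.

| Graph | Schemes | Quantity | Bound |
|---|---|---|---|
| Undirected | Averaging, including GNNAutoScale and GraphFM-OB | Staleness, $\delta\le K^{-5/2}$ | $\Omega(\delta\rho K)$ |
| Undirected | Best local scheme (CFM) | Staleness | $\Theta(\delta\sqrt{\rho K})$ |
| Undirected | Best local scheme (CFM) | Epochs to error $\epsilon$ with frozen weights, $e^{-\rho K}\le\epsilon\le\epsilon_0$ | $\Theta(\sqrt{\rho K\log(1/\epsilon)})$ |
| Directed | Every local scheme | Staleness | $\Omega(\delta\rho K)$ |

The upper bounds need no smoothness, and they are independent of the number of nodes and of the width. The third row says that a nonlinear network can be evaluated accurately with far fewer passes over the clusters than it has layers. For smooth networks, we obtain a similar bound for the full gradient.

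## 2. Related Work

**Historical embedding methods** began with VR-GCN (Chen et al., 2018), whose histories become exact after $K$ epochs with frozen weights. Fey et al. (2021) and Xue et al. (2024) bound output or gradient errors in terms of the staleness at each layer. LMC (Shi et al., 2023) adds backward histories and proves convergence for small step sizes and mixing coefficients. These analyses do not determine how staleness must grow with depth.

**Staleness reduction methods** include moving averages (Yu et al., 2022; Wan et al., 2022), additional forward passes (Xue et al., 2024; Vatter et al., 2025), and embedding prediction (Bai et al., 2023; G. Yu et al., 2026). We know of no guarantee for these methods that is sublinear in depth for general 1-Lipschitz layers. We also know of no lower bound covering all local refresh rules.

**Square-root acceleration** is classical for linear problems. The $K$-th power of a symmetric contraction has a polynomial approximation of degree $O(\sqrt{K\log(1/\epsilon)})$ (see Sachdeva & Vishnoi, 2014). Related accelerations exist for waveform relaxation of linear parabolic equations (Lubich, 1992; Gander & Halpern, 2007), and Vatter et al. (2025) connect waveform relaxation to historical embeddings. Polynomial arguments do not apply directly when a different nonlinear map follows each aggregation. The bound of Carne (1985) limits the effective receptive field of such a network, but collecting that field brings back neighborhood explosion.

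Our construction borrows node replication from PowerGraph (Gonzalez et al., 2012) and the global-minus-local correction from SCAFFOLD (Karimireddy et al., 2020). It was guided by operator splitting (Lions & Mercier, 1979), and its analysis is a dissipativity argument in the spirit of Hu & Lessard (2017). Our general lower bound uses the finite speed of information, as in decentralized optimization (Scaman et al., 2017).

## 3. The Corrected Feature Momentum Method

**Notations.** Let $\overline{\mathcal N}_v$ be the neighborhood of node $v$, including $v$, in an undirected graph. Put $d_v=|\overline{\mathcal N}_v|$ and $\pi_v=d_v/\sum_w d_w$. We write $|\cdot|$ for the Euclidean norm and define
$$(Ph)_v=\frac1{d_v}\sum_{w\in\overline{\mathcal N}_v}h_w,\qquad \|h\|^2=\sum_v\pi_v|h_v|^2 .$$
The nodes are partitioned into fixed clusters, with $|\overline{\mathcal N}_v\setminus C|\le\rho d_v$ whenever $v\in C$. Let $C^+=\bigcup_{v\in C}\overline{\mathcal N}_v$.

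The weights are fixed within each epoch. The exact embeddings in epoch $t$ are
$$\bar h^{0,t}_v=f_0^t(x_v),\qquad \bar h^{k,t}=f_k^t(P\bar h^{k-1,t}),\quad k=1,\dots,K.\tag{1}$$
Each $f_k^t$ acts nodewise and may depend on the node. For $k\ge1$ it is 1-Lipschitz. The main example is $f_k^t(a)=\sigma(W_k^ta)$ with $\|W_k^t\|\le1$ and a 1-Lipschitz activation. The first layer of Yu et al. (2022) has the form $f_0^t$ once the raw features have been aggregated. Other Lipschitz constants $C_k$ reduce to our case by measuring layer $k$ in units of $C_1\cdots C_k$.

The **drift** in epoch $t$ is $\delta_t=\sum_{k=0}^K\delta_{t,k}$, where
$$\delta_{t,0}=\|\bar h^{0,t}-\bar h^{0,t-1}\|,\qquad \delta_{t,k}=\|f_k^t(P\bar h^{k-1,t-1})-\bar h^{k,t-1}\|.$$
In the main example, $\delta_t\le\sum_k\|W_k^t-W_k^{t-1}\|$ if features and embeddings have norm at most one.

**Local schemes.** Each node has a memory, and each epoch visits every cluster once. During a visit to $C$, a *local scheme* reads the features and memories in $C^+$ and overwrites those memories arbitrarily. It carries no other data between visits. It may use randomness, and it knows the graph, the partition, and all layer maps up to the current epoch. It is also given the exact embeddings at time $0$ and $b$ bits of *advice*, computed arbitrarily from all features before training.

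After epoch $t$, each node reports estimates $\tilde h_v^{k,t}$ from its memory. The **staleness** is
$$S_t=\max_{0\le k\le K}\ \sum_v\pi_v\,\mathbb E|\tilde h^{k,t}_v-\bar h_v^{k,t}|.\tag{2}$$
On regular graphs, this is the expected staleness score of Yu et al. (2022) at the worst layer.

A **cold start** is the following special case. The maps $f_1,\dots,f_K$ never change and send $0$ to $0$. The encoder $f_0^t$ is zero at time $0$ and fixed afterwards, with $\|\bar h^{0,1}\|\le1$. This models the evaluation of a frozen network from empty histories.

**Motivation of Algorithmic Design.** A mean over in-batch neighbors is fresh but biased, while a mean over histories is complete but late. Mixing the two retains both defects. We instead run each cluster on fresh values and use histories only to estimate the *difference* between the full mean and the local mean. This difference is the part of the signal that aggregation removes. A given amount of energy can be removed only once, so the cost of delaying the correction should not be multiplied by the depth.

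Momentum $\beta$ and a small damping term make this correction stable. Informally, momentum causes a delay of $1/\beta$ epochs in total, and damping causes a delay of order $\rho\beta$ per layer. The sum $1/\beta+\rho K\beta$ is smallest at $\beta=(\rho K)^{-1/2}$.

### 3.1. Feature Momentum as a Control Variate

Each cluster $C$ uses a copy $(v,C)$ of every node $v\in C^+$. For $w\in\overline{\mathcal N}_v$, define
$$\omega^C_{vw}=\frac{\mathbf 1[v\in C]+\mathbf 1[w\in C]}2,\qquad d_{vC}=\sum_{w\in\overline{\mathcal N}_v}\omega^C_{vw},\qquad p_{vC}=\frac{d_{vC}}{d_v}.$$
Thus a cut edge is shared equally by its two clusters, and $\sum_Cp_{vC}=1$. A copy first computes its local mean
$$u^{k,t}_{vC}=\frac1{d_{vC}}\sum_{w\in\overline{\mathcal N}_v}\omega^C_{vw}\,h^{k-1,t}_{wC}.\tag{3}$$
For $v\notin C$, this is the mean over in-batch neighbors used by GraphFM-OB. Next come a momentum step and a version of it that needs only the previous epoch:
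$$y^{k,t}_{vC}=(1-\beta)y^{k,t-1}_{vC}+\beta u^{k,t}_{vC},\qquad z^{k,t}_{vC}=(1-\beta)y^{k,t-1}_{vC}+\beta u^{k,t-1}_{vC}.\tag{4}$$
The new embedding of the copy is $h^{k,t}_{vC}=f_k^t(a^{k,t}_{vC})$, where
$$a^{k,t}_{vC}=u^{k,t}_{vC}+\underbrace{\sum_{C'}p_{vC'}z^{k,t}_{vC'}-z^{k,t}_{vC}}_{\text{correction}}-\underbrace{2\beta(1-p_{vC})\big(u^{k,t}_{vC}-u^{k,t-1}_{vC}\big)}_{\text{damping}}.\tag{5}$$
After the epoch, node $v$ reports $\tilde h_v^{0,t}=f_0^t(x_v)$ and
$$\tilde a_v^{k,t}=\sum_Cp_{vC}\,y^{k,t}_{vC},\qquad \tilde h_v^{k,t}=f_k^t(\tilde a_v^{k,t}).\tag{6}$$

> **Algorithm 1: CFM**
>
> **Require:** $0<\beta\le1/14$. Initialize $u^{k,0}=y^{k,0}$ to the local means (3) of the exact embeddings at time $0$.
>
> 1. **for** $t=1,2,\dots$ **do**
> 2. &emsp;**for** each cluster $C$, in any order, **do**
> 3. &emsp;&emsp;Set $h^{0,t}_{vC}=f_0^t(x_v)$ for all $v\in C^+$.
> 4. &emsp;&emsp;**for** $k=1,\dots,K$, apply (3)–(5) to all $v\in C^+$.
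> 5. &emsp;Report the estimates (6).

CFM is a local scheme with no advice: node $v$ keeps $u$ and $y$ for its copies in the current and previous epochs. This takes $O(K)$ vectors per copy. The number of copies, $\sum_C|C^+|$, equals the number of node records that GNNAutoScale accesses in an epoch. Clusters use only each other's previous-epoch values, so they can also run in parallel with one exchange per epoch.

### 3.2. Convergence Analysis

The error of CFM is bounded by a discounted sum of past drifts. The proofs for this subsection are in Appendix A.

**Theorem 1.** *For every undirected graph, partition and network as above, every sequence of cluster orders, and every $0<\beta\le1/14$, CFM satisfies*
$$\|\tilde h^{k,t}-\bar h^{k,t}\|\le\|\tilde a^{k,t}-P\bar h^{k-1,t}\|\le2e^{\rho K\beta^2}\sum_{r=1}^t\Big(1-\frac\beta{10}\Big)^{t-r+1}\delta_r\tag{7}$$
*for all $t$ and $1\le k\le K$. In particular:*

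*(a) If all $\delta_t\le\delta$ and $1/\beta=14+\sqrt{\rho K}$, then $S_t\le55(14+\sqrt{\rho K})\,\delta$ for all $t$.*

*(b) Let $0<\epsilon\le1$, $\Lambda=\log(2/\epsilon)$ and $1/\beta=14+\sqrt{\rho K/\Lambda}$. After a cold start, all errors in (7) are at most $\epsilon$ once $t\ge20\sqrt{\rho K\Lambda}+280\Lambda$.*

Backpropagation has the same form as (1), which gives the following consequence. For comparison, layer-by-layer forward and backward propagation visits every cluster about $2K$ times.

**Corollary 1.** *Let $f_k(a)=\sigma(W_ka)$ for $0\le k\le K$, with $\|W_k\|\le1$ and $|x_v|\le1$. Let $\sigma$ act coordinatewise, with $\sigma(0)=0$ and $|\sigma'|,|\sigma''|\le1$. Let $F=\sum_v\pi_vF_v(\bar h_v^K)$, where each $\nabla F_v$ is 1-Lipschitz and has norm at most one. For $0<\epsilon\le1$ and $\Lambda=\log(2K/\epsilon)$, two runs of CFM compute $\nabla_WF$ to Frobenius error $\epsilon$ in $O(\sqrt{\rho K\Lambda}+\Lambda)$ epochs.*

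**Remark 1.** If all eigenvalues of $P$ are at least $-1/2$, the copies can be dropped. Put $u^{k,t}=h^{k-1,t}$, keep (4), and use
$$a^{k,t}=u^{k,t}+Pz^{k,t}-z^{k,t}-2\beta(u^{k,t}-u^{k,t-1}),\qquad \tilde h^{k,t}=y^{k+1,t}.$$
This variant stores $O(K)$ vectors per node. It obeys the bounds of Theorem 1 on $\tilde h$, with $K+1$ in place of $\rho K$.

## 4. Lower Bounds

**Setup.** Let $G_{N,B}$ have nodes $(i,\alpha)\in\mathbb Z_N\times\{1,\dots,B\}$, where $N\ge4$. The nodes at position $i$ form a clique, which is one cluster. Node $(i,\alpha)$ is also adjacent to $(i\pm1,\alpha)$. The graph is regular and has $\rho=2/(B+2)$, so varying $B\ge1$ covers every $\rho\in(0,1]$ up to a factor $3/2$. In the directed version, $(i,\alpha)$ aggregates only from its clique and from $(i+1,\alpha)$, and $\rho=1/(B+1)$.

Throughout this section, the epochs use independent, uniformly random orders. The symbols $c,s_0,\epsilon_0$ denote positive absolute constants. All hard networks use ReLU, with identity weights in layers $1,\dots,K$. The graph and the features stay fixed, and only the encoder weights change.

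### 4.1. All Local Schemes

**Theorem 2.** *Fix $B$ and $K$ with $\rho K\ge s_0$, and fix $b\ge0$. In each case below there is an $N$ such that, for every local scheme with $b$ bits of advice, some instance with input dimension $2b+1$ and hidden width one has the stated property.*

*(a) Given $\delta>0$, on $G_{N,B}$ all drifts are at most $\delta$ and $\max_tS_t\ge c\,\delta\sqrt{\rho K}$.*

*(b) Given $e^{-\rho K}\le\epsilon\le\epsilon_0$ and $1\le T\le c\sqrt{\rho K\log(1/\epsilon)}$, a cold start on $G_{N,B}$ has $S_T>\epsilon$.*

*(c) Given $\delta>0$, on the directed version all drifts are at most $\delta$ and $\max_tS_t\ge c\,\delta\rho K$.*

Parts (a) and (b) match Theorem 1, even against schemes with unlimited node memory and computation during training. Part (c) shows that Theorem 1 cannot extend to directed graphs. Some limit on advice is necessary, since a scheme could otherwise give every node the whole dataset in advance. The proof is in Appendix B.

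### 4.2. Averaging Schemes

We call a local scheme an **averaging scheme** if it has the following three properties on networks with identity weights in layers $1,\dots,K$, ReLU activations and nonnegative inputs.

1. The memory of $v$ consists of its reported histories $\tilde h_v^k$, $0\le k\le K$, initialized exactly.
2. Every vector written during a visit to $C$ is a convex combination of histories stored in $C^+$ and current inputs $\bar h_w^{0,t}$ with $w\in C^+$.
3. The coefficients may depend on the instance, node, layer and epoch, and on the order of the current epoch. They do not depend on earlier orders.

GNNAutoScale is an averaging scheme. So is GraphFM-OB, for all momentum parameters $\beta_{0,k}\in[0,1]$ and all predetermined schedules of them. We omit its optional normalization step, as does the analysis of Yu et al. (2022).

**Theorem 3.** *Let $\rho K\ge s_0$, $0<\delta\le K^{-5/2}$ and $N=\lfloor\sqrt{\rho K}\rfloor$. There is an instance of width three on $G_{N,B}$, with drift at most $\delta$, on which every averaging scheme has $\max_tS_t\ge c\,\delta\rho K$.*

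Thus tuning GraphFM-OB cannot give the optimal rate, which CFM reaches with the signed coefficients in (5). The proof is in Appendix C.

## 5. Conclusion

We have determined the optimal worst-case staleness of local schemes for mean aggregation with 1-Lipschitz layers, on undirected graphs with fixed, randomly ordered clusters. For large $\rho K$ it is of order $\delta\sqrt{\rho K}$. Feature momentum attains this rate when used as a control variate, whereas averaging schemes incur at least order $\delta\rho K$ at small drift.

Our bounds count cluster visits or synchronization rounds, and do not claim a saving in arithmetic over a layer-by-layer pass. The constants are not optimized, and we make no empirical claims. The results concern embeddings and gradients, and do not address the convergence of Adam or the neighbor sampling of GraphFM-IB.

# Appendix

## A. Convergence Analysis of CFM

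### A.1. Setting and Lemmas

Give arrays indexed by copies the norm $\|u\|^2=\sum_{v,C}\pi_vp_{vC}|u_{vC}|^2$. For a positive semidefinite operator $A$, write $\|u\|_A^2=\langle u,Au\rangle$. Let $Q$ be the local mean operator in (3), and define
$$(Jg)_{vC}=g_v,\qquad(\Pi u)_{vC}=\sum_{C'}p_{vC'}u_{vC'},\qquad L=I-\Pi,\qquad (Du)_{vC}=2(1-p_{vC})u_{vC}.$$
Then (5) reads $a^{k,t}=u^{k,t}-Lz^{k,t}-\beta D(u^{k,t}-u^{k,t-1})$.

**Lemma 1.** *The map $J$ is an isometry, $\|Q\|\le1$, and $(I-L)QJ=JP$. Moreover,*
$$0\preceq L\preceq\tfrac32I,\qquad L\preceq D\preceq2I,\qquad D\preceq4\rho I+4L.$$

*Proof.* Since $\sum_Cp_{vC}=1$, the map $J$ is an isometry and $\Pi$ is the orthogonal projection onto its range. Hence $L$ is an orthogonal projection. The weight $\pi_vp_{vC}$ is proportional to $d_{vC}$. By Jensen's inequality and the symmetry $\omega^C_{vw}=\omega^C_{wv}$,
$$\sum_vd_{vC}|(Qh)_{vC}|^2\le\sum_v\sum_{w\in\overline{\mathcal N}_v}\omega^C_{vw}|h_{wC}|^2=\sum_wd_{wC}|h_{wC}|^2 .$$
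Thus $\|Q\|\le1$. The identity $\sum_C\omega^C_{vw}=1$ gives $\Pi QJ=JP$.

At a fixed node, whose index we suppress,
$$\sum_Cp_C|(Lu)_C|^2=\sum_{C<C'}p_Cp_{C'}|u_C-u_{C'}|^2\le2\sum_Cp_C(1-p_C)|u_C|^2 .$$
So $L\preceq D$, and $D\preceq2I$ is immediate. The copy in the node's own cluster has $p_C\ge1-\rho/2$, whence $2\sum_Cp_C(1-p_C)=2(1-\sum_Cp_C^2)\le2\rho$. Therefore
$$\|u\|_D^2\le2\|\Pi u\|_D^2+2\|Lu\|_D^2\le4\rho\|u\|^2+4\|u\|_L^2.\qquad\square$$

The constant $3/2$ leaves room for Remark 1. Put
$$M=D-L,\qquad \tau=\frac{1-\beta}\beta,\qquad V(u,y)=\beta\|u\|_M^2+\tau\|y\|_L^2.$$
Lemma 1 gives $0\preceq M\preceq2I$ and $M\preceq4\rho I+3L$.

The next lemma is the key step. A layer forgets its state at a rate of order $\beta$, while amplifying the energy of its input by only $1+\rho\beta^2$.

**Lemma 2.** *Let $0<\beta\le1/14$. Given arbitrary arrays $u,u_-,y_-$, set*
$$y=(1-\beta)y_-+\beta u,\qquad z=(1-\beta)y_-+\beta u_-,\qquad a=u-Lz-\beta D(u-u_-).$$
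*Then*
$$\|a\|^2+(1+\beta/4)V(u,y)\le(1+\rho\beta^2)\|u\|^2+V(u_-,y_-).$$

*Proof.* Let $\dot u=u-u_-$. Since $z=y-\beta\dot u$, we have $a=u-Ly-\beta M\dot u$. Also $u-y=\tau(y-y_-)$. Polarization gives
$$2\langle u,Ly\rangle=2\|y\|_L^2+\tau\big(\|y\|_L^2-\|y_-\|_L^2\big)+\tau^{-1}\|u-y\|_L^2,$$
$$2\beta\langle u,M\dot u\rangle=\beta\big(\|u\|_M^2-\|u_-\|_M^2+\|\dot u\|_M^2\big).$$
By Young's inequality, $L^2\preceq\frac32L$, $M^2\preceq2M$ and $14\beta\le1$,
$$\|Ly+\beta M\dot u\|^2\le\tfrac76\|Ly\|^2+7\beta^2\|M\dot u\|^2\le\tfrac74\|y\|_L^2+\beta\|\dot u\|_M^2 .$$
Expanding $\|a\|^2$ and using $\tau^{-1}\ge\beta$, we obtain
$$\|a\|^2+V(u,y)+\tfrac14\|y\|_L^2+\beta\|u-y\|_L^2\le\|u\|^2+V(u_-,y_-).\tag{8}$$
Next, $\|u\|_M^2\le4\rho\|u\|^2+6\|y\|_L^2+6\|u-y\|_L^2$. Hence
$$\beta V(u,y)\le4\rho\beta^2\|u\|^2+(1-\beta+6\beta^2)\|y\|_L^2+6\beta^2\|u-y\|_L^2 .$$
As $6\beta\le1$, this implies
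$$\tfrac\beta4V(u,y)\le\rho\beta^2\|u\|^2+\tfrac14\|y\|_L^2+\beta\|u-y\|_L^2.$$
Adding this inequality to (8) proves the claim. $\square$

Let $\bar u^{k,t}=QJ\bar h^{k-1,t}$ be the exact local means. The part of their movement seen by $L$ has a bound independent of depth.

**Lemma 3.** *The arrays $g_k=\bar u^{k,t}-\bar u^{k,t-1}$ satisfy $\|g_k\|\le\delta_t$ and $\sum_{k=1}^K\|g_k\|_L^2\le2\delta_t^2$.*

*Proof.* Put $g_k'=(I-L)g_k=JP(\bar h^{k-1,t}-\bar h^{k-1,t-1})$. Since $2L-L^2\succeq L/2$,
$$\|g_k\|^2-\|g_k'\|^2\ge\tfrac12\|g_k\|_L^2\ge0 .$$
The Lipschitz assumption and the definition of drift give $\|g_1\|\le\delta_{t,0}$ and $\|g_{k+1}\|\le\|g'_k\|+\delta_{t,k}$. Set $\Delta_k=\sum_{i<k}\delta_{t,i}$. By induction, $\|g_k'\|\le\|g_k\|\le\Delta_k\le\delta_t$. Consequently,
$$\|g_{k+1}\|^2-\|g_k'\|^2\le2\Delta_k\delta_{t,k}+\delta_{t,k}^2=\Delta_{k+1}^2-\Delta_k^2 .$$
Summing yields
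$$\tfrac12\sum_{k=1}^K\|g_k\|_L^2\le\|g_1\|^2+\sum_{k=1}^{K-1}\big(\|g_{k+1}\|^2-\|g_k'\|^2\big)\le\Delta_K^2\le\delta_t^2.\qquad\square$$

### A.2. Proof of Theorem 1

Fix a layer $1\le j\le K$. Put $\gamma=(1+\rho\beta^2)^{-1}$ and $A=\rho K\beta^2$. On states $X=(u_k,y_k)_{k\le j}$, define a seminorm by
$$\Phi(X)^2=\sum_{k=1}^{j-1}\gamma^kV(u_k,y_k)+\gamma^{j-1}\tau\|y_j\|^2 .$$
Let $X_t=(u^{k,t},y^{k,t})_{k\le j}$ and $\bar X_t=(\bar u^{k,t},\bar u^{k,t})_{k\le j}$. The initialization gives $X_0=\bar X_0$.

**Contraction.** Let $e_k=\|u^{k,t}-\bar u^{k,t}\|$, so that $e_1=0$. We measure both the new and the old state against the *current* target:
$$V_k^+=V(u^{k,t}-\bar u^{k,t},\,y^{k,t}-\bar u^{k,t}),\qquad V_k^-=V(u^{k,t-1}-\bar u^{k,t},\,y^{k,t-1}-\bar u^{k,t}).$$
The formulas in Lemma 2 are linear. At $u=u_-=y_-=\bar u^{k,t}$, they give $y=\bar u^{k,t}$ and $a=(I-L)\bar u^{k,t}=JP\bar h^{k-1,t}$. We may therefore apply the lemma to the differences from these values.

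Since $Q$ and $f_k^t$ are nonexpansive, $e_{k+1}\le\|a^{k,t}-JP\bar h^{k-1,t}\|$. For $k<j$, Lemma 2 thus gives
$$\gamma^ke_{k+1}^2+(1+\beta/4)\gamma^kV_k^+\le\gamma^{k-1}e_k^2+\gamma^kV_k^-.$$
At layer $j$, convexity of the squared norm and $1/\beta\ge(1+\beta/4)\tau$ give
$$(1+\beta/4)\tau\|y^{j,t}-\bar u^{j,t}\|^2\le e_j^2+\tau\|y^{j,t-1}-\bar u^{j,t}\|^2 .$$
Multiply the last inequality by $\gamma^{j-1}$ and add all the preceding ones. The terms $e_k^2$ cancel. Since $(1+\beta/4)^{-1/2}\le1-\beta/10$,
$$\Phi(X_t-\bar X_t)\le(1-\beta/10)\,\Phi(X_{t-1}-\bar X_t).\tag{9}$$

**Movement of the target.** We have $V(g,g)\le4\rho\beta\|g\|^2+(3\beta+\tau)\|g\|_L^2$ and $3\beta+\tau\le1/\beta$. By Lemma 3,
$$\Phi(\bar X_t-\bar X_{t-1})^2\le\Big(4\rho\beta K+\frac2\beta+\frac1\beta\Big)\delta_t^2=\frac{4A+3}\beta\,\delta_t^2.\tag{10}$$

**Combining the bounds.** Use the triangle inequality in (9), insert (10), and unroll the recursion. Since $\gamma^{-(j-1)}\le e^A$ and $\beta\tau=1-\beta$,
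$$\|y^{j,t}-\bar u^{j,t}\|\le e^{A/2}\sqrt{\frac{4A+3}{1-\beta}}\ \sum_{r=1}^t(1-\beta/10)^{t-r+1}\delta_r.\tag{11}$$
The prefactor is at most $2e^A$, because $\frac{14}{13}(4A+3)\le4+4A+2A^2\le4e^A$. Finally,
$$J(\tilde a^{j,t}-P\bar h^{j-1,t})=\Pi(y^{j,t}-\bar u^{j,t}),$$
and $f_j^t$ is 1-Lipschitz. This proves (7), whose right side also bounds $S_t$ by Cauchy–Schwarz.

In (a), $A\le1$ and the sum is at most $10\delta/\beta$, so the claim follows from $20e<55$. In (b), $A\le\Lambda$, $\delta_1\le1$ and all later drifts vanish. The error is at most $2e^{\Lambda-\beta t/10}$, which is at most $\epsilon$ for $t\ge20\Lambda/\beta$. $\square$

For Remark 1, append an identity layer and take $J=Q=I$, $L=I-P$, $D=2I$ and $\rho=1$. The operator $P$ is self-adjoint for the weights $\pi$, so the conclusions of Lemma 1 hold. Hence (11) holds, now with $\bar u^{k+1,t}=\bar h^{k,t}$.

### A.3. Proof of Corollary 1

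Let $a^0=x$, $a^k=P\bar h^{k-1}$ and $\Sigma_v^k=\operatorname{diag}\sigma'(W_ka_v^k)$. Since $P$ is self-adjoint, the chain rule gives
$$q_v^K=\nabla F_v(\sigma(W_Ka_v^K)),\qquad q^{k-1}=P(W_k^\top\Sigma^kq^k),\qquad\nabla_{W_k}F=\sum_v\pi_v\Sigma_v^kq_v^k(a_v^k)^\top .$$
All $a_v^k$ and $q_v^k$ have norm at most one.

Put $\eta=\epsilon/(K+4)^{3/2}$. A cold-start run of CFM gives arrays $\tilde a^k$ within $\eta$ of $a^k$. Define $\tilde\Sigma^k$ and $\hat q^k$ by the formulas above, with $\tilde a$ in place of $a$. Then $\|\tilde\Sigma^k_v-\Sigma^k_v\|\le|\tilde a_v^k-a_v^k|$. It follows that
$$\|\hat q^K-q^K\|\le\eta,\qquad\|\hat q^{k-1}-q^{k-1}\|\le\|\hat q^k-q^k\|+\eta.$$

The recursion for $\hat q$ is a network of the form (1). Its input is $W_K^\top\tilde\Sigma^K\hat q^K$, and its layers are the nodewise contractions $W_k^\top\tilde\Sigma_v^k$ in decreasing order of $k$. Its aggregated features are $\hat q^{K-1},\dots,\hat q^0$. A second cold-start run approximates these within $\eta$. We obtain arrays $\tilde q^k$ with $\|\tilde q^k-q^k\|\le(K+2)\eta$.

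Project each $\tilde q_v^k$ onto the unit ball, which does not increase its error. In one more epoch, accumulate the gradient using $\tilde\Sigma,\tilde q,\tilde a$. Replacing these three factors in turn shows that each of the $K+1$ gradient blocks has error at most $(K+4)\eta$. The total error is at most $\epsilon$, and Theorem 1(b) gives the number of epochs. $\square$

## B. Lower Bound for Local Schemes

### B.1. Setting and Lemmas

Write $s=\rho K$. On arrays that are constant on each clique of $G_{N,B}$, the operator $P$ acts as a walk on positions. It stays put with probability $1-\rho$ and moves in each direction with probability $\rho/2$.

To trace dependencies, start with the integer interval $[l,r]=[i,i]$ and scan the visits backward in time. A visit to position $r$ or $r+1$ modulo $N$ increases $r$ by one or two, respectively. Treat $l$ symmetrically. A visit accesses only three consecutive positions. By induction, the final memory at position $i$ therefore depends only on the features and earlier memories in the resulting interval modulo $N$, and on the information given to the scheme as a whole.

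**Lemma 4.** *Conditionally on the orders of later epochs, the distance $R$ moved by either endpoint during one epoch satisfies $\mathbb ER\le13$ and $\mathbb ER^2\le120$. After $T$ epochs, the interval lies in $[i-52T,i+52T]$ with probability at least $1/2$.*

*Proof.* Let $\nu$ be the number of visits that move the endpoint. Given its starting position, there are at most $2^j$ possible sequences of clusters for the first $j$ moves. These clusters must be distinct and must be visited in a prescribed relative order. Hence $\Pr(\nu\ge j)\le2^j/j!$.

It follows that $\mathbb E\nu\le e^2-1$ and $\mathbb E\nu^2\le\sum_j2j\,2^j/j!=4e^2$. Since $R\le2\nu$, both moment bounds follow. The expected total growth over $T$ epochs is at most $26T$, and Markov's inequality gives the last claim. $\square$

**Lemma 5.** *Let $\ell$ be an even integer with $0<\sqrt s\le\ell\le s/6$. The displacement of the $K$-step walk on $\mathbb Z$ lies in any given set of $\ell$ consecutive integers in $(0,3\ell)$ with probability at least $\frac18e^{-18\ell^2/s}$.*

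*Proof.* The number $m$ of moves is binomial with mean $s\ge36$. By Chebyshev's inequality, $s/2\le m\le2s$ with probability at least $1/2$.

For $0<k<m$, we use the standard bound
$$\binom mk\ge\sqrt{\frac m{8k(m-k)}}\;e^{mH(k/m)},$$
where $H$ is the binary entropy in nats (Cover & Thomas, 2006, Lemma 17.5.1). Also $\log2-H(\frac{1+x}2)\le x^2$. Given $m\in[s/2,2s]$, each displacement $j\in(0,3\ell)$ with the parity of $m$ thus has probability at least
$$(2m)^{-1/2}e^{-j^2/m}\ge(2\sqrt s)^{-1}e^{-18\ell^2/s}.$$
The given set contains $\ell/2\ge\sqrt s/2$ such displacements. $\square$

### B.2. Proof of Theorem 2

Fix a horizon $T$, a block length $\ell\ge52T$, and a multiple $N\ge4\ell$ of $\ell$. Divide the positions into consecutive blocks of length $\ell$. Give every node in block $q$ the feature $\xi_q$, where the vectors $\xi_q\in\{0,1\}^{2b+1}$ are independent and uniform. Choose a coordinate $\iota$ uniformly and independently, and set
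$$f_0^t(x)=\operatorname{ReLU}(\alpha_tx_\iota),\qquad\alpha_0=0,\quad\alpha_t\ge0.$$
All embeddings at time $0$ vanish, and the advice is independent of $\iota$. At time $T$,
$$\bar h_v^{K,T}=\alpha_T\sum_{q'}\mu_{vq'}\,\xi_{q',\iota},$$
where $\mu_{vq'}$ is the probability that the $K$-step walk from $v$ ends in block $q'$.

Let $v$ lie in block $q$, and fix a block $q^*\notin\{q-1,q,q+1\}$. By Lemma 4, the dependency interval of $v$ misses $q^*$ with probability at least $1/2$. Condition on such orders and on the scheme's randomness. The estimate at $v$ is then a function of $\iota$ and $Z$, where $Z$ consists of the advice and the features outside block $q^*$. Measuring entropy in bits,
$$H(\xi_{q^*,\iota}\mid Z,\iota)\ge\frac{H(\xi_{q^*}\mid Z)}{2b+1}\ge\frac{b+1}{2b+1}\ge\frac12 .$$
By Fano's inequality, every guess of this bit from $(Z,\iota)$ fails with probability at least $1/10$. An estimate of $\bar h_v^{K,T}$ with error below $\alpha_T\mu_{vq^*}/2$ determines the bit. Therefore
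$$\mathbb E|\tilde h_v^{K,T}-\bar h_v^{K,T}|\ge\frac{\alpha_T\,\mu_{vq^*}}{40}.\tag{12}$$
After averaging over $v$, we may fix the features and $\iota$ so that the averaged bound still holds.

In the undirected graph, take $q^*=q+2$. It is reached by $\ell$ consecutive displacements in $(0,3\ell)$. Whenever Lemma 5 applies, we obtain
$$S_T\ge\frac{\alpha_T}{320}\,e^{-18\ell^2/s}.\tag{13}$$

**(a)** Take $T=\lceil\sqrt s/52\rceil$, $\ell=52T$ and $\alpha_t=\delta\min(t,T)$. For large $s$, we have $\sqrt s\le\ell\le2\sqrt s\le s/6$. The drift is at most $\delta$, and (13) gives $S_T\ge c\delta\sqrt s$.

**(b)** Take $\alpha_t=1$ for $t\ge1$. Let $\ell$ be the largest even integer not exceeding $\frac16\sqrt{s\log(1/\epsilon)}$. For small enough $\epsilon_0$, we have $\sqrt s\le\ell\le s/6$. For every $1\le T\le\ell/52$, inequality (13) gives $S_T\ge\sqrt\epsilon/320>\epsilon$.

**(c)** Take $T=\lfloor s/208\rfloor$, $\ell=52T$, $N=20\ell$ and $\alpha_t=\delta\min(t,T)$. For large $s$, we have $s/8\le\ell\le s/4$. Lemma 4 and (12) remain valid in the directed graph. The displacement is now binomial with mean $s$, so it lies in $[s/2,2s]\subseteq[2\ell,16\ell]$ with probability at least $1/2$. One of the blocks $q+2,\dots,q+16$ therefore has $\mu_{vq^*}\ge1/30$. By (12), $S_T\ge\delta T/1200$. $\square$

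## C. Lower Bound for Averaging Schemes

We prove Theorem 3 with an input that combines a fixed wave and a growing constant. Reproducing the wave accurately limits how fast an averaging scheme can carry values from low layers to high layers. The growing coordinate then arrives late.

**The instance.** Let $s=\rho K$, $N=\lfloor\sqrt s\rfloor$ and $n=NB$. Put
$$\theta=\frac{2\pi}N,\qquad\lambda=1-\rho(1-\cos\theta),\qquad T=\Big\lfloor\frac1{480\theta^2}\Big\rfloor .$$
For large $s$, we have $0<\lambda<1$, $T=\Theta(s)$ and $T\le s/100$. Since $1-\cos\theta\ge8/N^2$, we also have $\lambda^K\le e^{-8}$.

At position $i$, take $x_v=(1,\,1+\cos\theta i,\,1+\sin\theta i)$. Let the encoder weights be $W_0^t=\operatorname{diag}(\delta\min(t,T),1,1)$. The drift is at most $\delta$, and for $t\le T$,
$$\bar h_v^{k,t}=(\delta t,\ 1+\lambda^k\cos\theta i,\ 1+\lambda^k\sin\theta i).$$

Represent a vector $h$ by its first coordinate $r=h_1$ and the complex number $\zeta=(h_2-1)+\mathrm i(h_3-1)$. Let $(r_v^{k,t},\zeta_v^{k,t})$ represent $\mathbb E\tilde h_v^{k,t}$, and put $S=\max_{t\le T}S_t$. Since $\pi_v=1/n$,
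$$|\zeta_v^{k,t}-\lambda^ke^{\mathrm i\theta i}|\le nS\qquad(0\le t\le T).\tag{14}$$

**One epoch.** Fix a history at position $i$ and layer $k$ after epoch $t$. It is a convex combination of *sources*: the histories after epoch $t-1$, and the current inputs, which we count as layer $0$. The coefficients depend only on the current order, so they are independent of the source values.

Taking expectations gives a probability distribution on sources under which the expected history is the mean of the expected sources. Write $\mathbb E'$ for this mean, and let $i+\Delta$ and $k'$ be the position and layer of the random source. All sources used lie in the dependency interval, so Lemma 4 gives $\mathbb E'\Delta^2\le240$.

Inequality (14) holds for the history and for every source. Multiplying by $e^{-\mathrm i\theta i}$ and taking real parts, we get
$$\lambda^k+nS\ \ge\ \mathbb E'[\lambda^{k'}\cos\theta\Delta]-nS\ \ge\ \mathbb E'\lambda^{k'}-120\theta^2-nS .$$
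Thus
$$\mathbb E'\lambda^{k'}\le\lambda^k+\kappa,\qquad\kappa=120\theta^2+2nS.\tag{15}$$

**Induction over epochs.** We claim that $r_v^{k,t}\le\delta T(\lambda^k+t\kappa)$ for all $v$, $k$ and $t\le T$. This holds at $t=0$, when all first coordinates vanish. In epoch $t$, every source has expected first coordinate at most $\delta T(\lambda^{k'}+(t-1)\kappa)$. For old histories this is the induction hypothesis, and for current inputs it follows from $\delta t\le\delta T\lambda^0$. Averaging and applying (15) proves the claim.

At time $T$ the exact first coordinate is $\delta T$. Using the claim at layer $K$ and $120\theta^2T\le1/4$,
$$S\ge\delta T(1-\lambda^K-T\kappa)\ge\delta T\big(\tfrac12-2nTS\big).$$
Hence $S(1+2n\delta T^2)\ge\delta T/2$. Since $n\le2\sqrt s/\rho$, we have $2nT^2\le s^{5/2}/\rho\le K^{5/2}$. The assumption $\delta\le K^{-5/2}$ now gives $S\ge\delta T/4\ge c\,\delta\rho K$. $\square$
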